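\documentclass[a4paper,12pt]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{mathabx}
\usepackage{times}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\inner}[2]{\langle #1,#2 \rangle}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\edom}{edom}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On two notions of maximal quasimonotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Bueno and Cotrina which characterizes the Aussel--Eberhard maximality of a quasimonotone operator by means of graph inclusion and of the quasimonotone polar. The proof is a single cycle of four implications. It uses one scaling lemma and no calculus rules for polars. We also determine how the theorem depends on the treatment of empty values in the definition of effective domain.
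\end{abstract}

\section{Introduction}

In 2013, Aussel and Eberhard~\cite{AE} proposed a notion of maximality for quasimonotone operators which disregards zero values and multiplication by positive scalars. Following~\cite{BC}, we call it \emph{AE-maximality}. A related notion for pseudomonotone operators had been studied by Hadjisavvas~\cite{H}. Maximality with respect to graph inclusion is also in use; it appears, for instance, in the quasiconvex Rockafellar theorem of De Pascale and Pegon~\cite{DP}.

Bueno and Cotrina connected the two notions in~\cite[Theorem~4.7]{BC}, which extends \cite[Propositions~3 and~5]{AE}.\footnote{Statement numbers and comparisons refer to the arXiv version of~\cite{BC}. Definitions and results of~\cite{AE} are quoted as they are reported there.} Their tool is the \emph{quasimonotone polar}, modelled on the monotone polar of Mart\'inez-Legaz and Svaiter~\cite{MS}. They first establish calculus rules for this polar and use it to characterize quasimonotonicity and maximality. The theorem then follows from three separate equivalences. We know of no other proof of the full statement.

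The purpose of this note is to prove the same theorem without that preparation. The argument in~\cite{BC} is already elementary, and the simplification consists in needing less of it. We keep two of its ingredients: invariance of quasimonotonicity under scaling~\cite[Lemma~3.4 and Proposition~4.1]{BC}, and the standard device of adding one point to a graph (see \cite[Proposition~19]{MS}, \cite[Lemma~4]{AE}, \cite[Corollary~4.2]{BC} and, for a closely related use, \cite[Theorem~5.2]{BC2}). Both are proved below. By adding the point to the operator itself, rather than to its conic enlargement, we close the four conditions into one cycle and never have to compare the polars of two operators.

Section~2 fixes the notation. Section~3 contains the proof, followed by a discussion of the effective domain which the proof does not use.

\section{Preliminary definitions and notations}

Throughout, $X$ is a real Banach space with dual $X^*$, and $\inner{x}{x^*}=x^*(x)$. An operator $T:X\tos X^*$ is regarded as a subset of $X\times X^*$, and its values $T(x)$ may be empty. For $A\subset X^*$, put $\cone(A)=\{ta\::\:t\geq 0,\ a\in A\}$. The enlargement $\widecheck T$ and the \emph{effective domain} of $T$ are given by
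\[
\widecheck T(x)=\cone(T(x))\cup\{0\},\qquad
\edom(T)=\{x\in X\::\:T(x)\setminus\{0\}\neq\emptyset\}.
\]
Thus $T\subset\widecheck T$, and
\begin{equation}\label{eq:edom}
\begin{gathered}
\edom(T)=\{x\in X\::\:\widecheck T(x)\neq\{0\}\},\\
\widecheck T(x)=\cone(T(x))\quad\text{for } x\in\edom(T).
\end{gathered}
\end{equation}
Points where $T$ is empty lie outside $\edom(T)$. This convention is forced by the identity $\edom(T)=\edom(\widecheck T)$, which is stated and used in~\cite{BC}; see Section~\ref{sec:edom}.

We write $(x,x^*)\sim_q(y,y^*)$ unless
\begin{equation}\label{eq:bad}
\inner{y-x}{x^*}>0\quad\text{and}\quad\inner{x-y}{y^*}>0.
\end{equation}
This relation is reflexive and symmetric. An operator is \emph{quasimonotone} when any two of its points are related. It is \emph{maximal quasimonotone} when, in addition, no other quasimonotone operator contains it. The \emph{quasimonotone polar} $T^{\nu}$ consists of the points of $X\times X^*$ which are related to every point of $T$. By definition, then, a quasimonotone operator which contains $T$ lies in $T^\nu$.

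Finally, a quasimonotone operator $T$ is \emph{AE-maximal} when each quasimonotone operator $S$ satisfying
\begin{equation}\label{eq:hyp}
T(x)\subset\cone(S(x))\quad\text{for all }x\in\edom(T)
\end{equation}
also satisfies
\begin{equation}\label{eq:con}
\begin{gathered}
\edom(S)=\edom(T),\\
\cone(S(x))=\cone(T(x))\quad\text{for all }x\in\edom(T).
\end{gathered}
\end{equation}

\section{On AE-maximal operators}

\subsection{The characterization}

\begin{lemma}\label{lem:scale}
If $S:X\tos X^*$ is quasimonotone, so is $\widecheck S$.
\end{lemma}
\begin{proof}
Suppose that $(x,x^*),(y,y^*)\in\widecheck S$ satisfy~\eqref{eq:bad}. Then $x^*$ and $y^*$ are nonzero, so they are positive multiples of elements of $S(x)$ and $S(y)$, respectively. These elements also satisfy~\eqref{eq:bad}, a contradiction.
\end{proof}

\begin{theorem}[Bueno and Cotrina]\label{teo:main}
For a quasimonotone operator $T:X\tos X^*$, these four statements are equivalent:
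\begin{enumerate}
\item $T$ is AE-maximal;
\item $\widecheck S=\widecheck T$ whenever $S$ is quasimonotone and $\widecheck T\subset\widecheck S$;
\item $\widecheck T$ is maximal quasimonotone;
\item $\widecheck T=T^{\nu}$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:scale}, $\widecheck T$ is quasimonotone. It contains $T$, so $\widecheck T\subset T^{\nu}$.

\smallskip\noindent
{\it 1\/} $\Rightarrow$ {\it 4.} Since $X\times\{0\}\subset\widecheck T$, it suffices to consider $(x,x^*)\in T^{\nu}$ with $x^*\neq 0$. This point is related to itself and to every point of $T$, so $S=T\cup\{(x,x^*)\}$ is quasimonotone. As $T\subset S$, \eqref{eq:hyp} holds. Now~\eqref{eq:con} gives $x\in\edom(S)=\edom(T)$, and then $x^*\in\cone(S(x))=\cone(T(x))\subset\widecheck T(x)$.

\smallskip\noindent
{\it 4\/} $\Rightarrow$ {\it 3.} A quasimonotone operator containing $\widecheck T$ contains $T$, so it lies in $T^{\nu}=\widecheck T$.

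\smallskip\noindent
{\it 3\/} $\Rightarrow$ {\it 2.} By Lemma~\ref{lem:scale}, $\widecheck S$ is a quasimonotone extension of $\widecheck T$, so it equals $\widecheck T$.

\smallskip\noindent
{\it 2\/} $\Rightarrow$ {\it 1.} Let $S$ be quasimonotone and satisfy~\eqref{eq:hyp}. The inclusion $\widecheck T(x)\subset\widecheck S(x)$ holds on $\edom(T)$ by taking conic hulls in~\eqref{eq:hyp}, and elsewhere because $\widecheck T(x)=\{0\}$. Hence $\widecheck S=\widecheck T$. Applying~\eqref{eq:edom} to $S$ and to $T$ yields~\eqref{eq:con}.
\end{proof}

\begin{remark}
The proof in~\cite{BC} establishes {\it 2\/} $\Leftrightarrow$ {\it 3}, {\it 3\/} $\Leftrightarrow$ {\it 4\/} and {\it 1\/} $\Leftrightarrow$ {\it 2}. Explicitly or implicitly, it draws on three earlier results of that paper:
\begin{itemize}
\item the identity $(\widecheck T)^{\nu}=T^{\nu}$, which comes from Proposition~3.5 and rests on Example~3.2, Proposition~3.3 and Lemma~3.4;
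\item the description of maximal quasimonotone operators as the fixed points of the polar, stated in Proposition~4.4;
\item the quasimonotonicity of $\widecheck S$, deduced in Proposition~4.1 from the rules for polars.
\end{itemize}
The cycle above uses neither of the first two, and Lemma~\ref{lem:scale} proves the third directly.
\end{remark}

\subsection{On the effective domain}\label{sec:edom}

The formula printed in~\cite{BC} for the effective domain is
\[
D(T)=\{x\in X\::\:T(x)\neq\{0\}\}.
\]
It agrees with $\edom(T)$ when $T$ has non-empty values. Otherwise, if read literally, it also includes the points where $T$ is empty, and $D(T)\neq D(\widecheck T)$. We now check that our convention loses nothing: we characterize the notion that results from the literal reading, and show that Theorem~\ref{teo:main} would be false for it.

Call a quasimonotone operator \emph{literally AE-maximal} if it satisfies the definition of AE-maximality with $D$ in place of $\edom$ in~\eqref{eq:hyp} and~\eqref{eq:con}.

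\begin{proposition}\label{pro:literal}
A quasimonotone operator $T:X\tos X^*$ is literally AE-maximal if, and only if, it is AE-maximal and $\edom(T)=X$.
\end{proposition}
\begin{proof}
Suppose that $\edom(T)=X$. Then $D(T)=X$, and every $S$ satisfying~\eqref{eq:hyp} has $\edom(S)=D(S)=X$. Hence the two definitions coincide for $T$.

It remains to show that a literally AE-maximal operator $T$ has $\edom(T)=X$. Testing with $\widecheck T$, which is quasimonotone by Lemma~\ref{lem:scale}, gives $D(T)=D(\widecheck T)=\edom(T)$. Next, let $S=T\setminus(X\times\{0\})$, which is also quasimonotone. For $x\in D(T)=\edom(T)$ the set $S(x)$ is non-empty, so $T(x)\subset S(x)\cup\{0\}\subset\cone(S(x))$. Testing with $S$ gives $D(T)=D(S)=X$.
\end{proof}

The condition $\edom(T)=X$ does not follow from maximality. The next example uses a cyclic three-point configuration, of the kind familiar from the distinction between quasimonotone and properly quasimonotone operators due to Daniilidis and Hadjisavvas~\cite{DH}.

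\begin{example}
In $X=X^*=\R^2$, take
\[
\begin{array}{lll}
y_1=(1,0), & y_2=(0,1), & y_3=(-1,-1),\\[2pt]
y_1^*=(-1,-1),\quad & y_2^*=(2,-1),\quad & y_3^*=(-1,2).
\end{array}
\]
With indices modulo $3$, we have $\inner{y_i}{y_i^*}=\inner{y_{i+1}}{y_i^*}=-1$. Hence $\inner{y_{i+1}-y_i}{y_i^*}=0$, and the three points $(y_i,y_i^*)$ form a quasimonotone operator. By Zorn's Lemma, it has a maximal quasimonotone extension $M$. Lemma~\ref{lem:scale} gives $\widecheck M=M$, so $M$ satisfies all four statements of Theorem~\ref{teo:main}.

Let $x^*\in M(0)$. Since $\inner{0-y_i}{y_i^*}=1$, quasimonotonicity forces $\inner{y_i}{x^*}\leq 0$ for $i=1,2,3$. These three numbers add up to zero, so they all vanish and $x^*=0$. Therefore $0\notin\edom(M)$ and, by Proposition~\ref{pro:literal}, $M$ is not literally AE-maximal.
\end{example}

\end{document}
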